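# Exact Learning Composed Classes without Listing All Labelings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bshouty and Mazzawi learn the composition of an attribute efficient class with an inner class by listing all the labelings that the inner class induces on the counterexamples. If the inner learner asks $q$ equivalence queries from a class of VC-dimension $d$, this takes time about $q^d$. We ask whether the list is necessary. We show that for a proper inner learner there is a randomized algorithm whose running time depends on $q$ only as $q^{O(\sqrt d)}$, for every attribute efficient outer class.

We also show that the exponent $\sqrt d$ is optimal for black-box algorithms, already for the conjunction of two concepts. Without properness, or without randomization, the optimal exponent is $\Theta(d)$.

## 1 Introduction

A composition theorem turns a learner for a class $C$ into a learner for functions $f(c_1,\dots,c_k)$ with $c_i\in C$. The difficulty is that a counterexample does not reveal the values of the $c_i$. Ben-David, Bshouty and Kushilevitz [5] overcame this for inner learners that use small space. Bshouty [8] and Bshouty and Mazzawi [9] instead run one copy of the inner learner for every possible labeling of the counterexamples. The algorithm of [9] asks few queries when the outer class is attribute efficient, but it still runs about $q^d$ copies.

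In this paper we determine when so many copies are needed. For fixed $k\ge2$ and $d$, the best exponent of $q$ in the time of a black-box algorithm for the conjunction of $k$ concepts is as follows.

| Inner learner | Deterministic composition | Randomized composition |
|---|---|---|
| hypotheses from a class of VC-dimension $d$ | $\Theta(d)$ | $\Theta(d)$ |
| proper, VC-dimension $d$ | $\Theta(d)$ | $\Theta(\sqrt d)$ |

The upper bounds $O(d)$ are from [9]. We prove the upper bound $O(\sqrt d)$ and all the lower bounds.

### 1.1 Conjunctions and Other Outer Classes

Let $C$ have VC-dimension $d$ and be properly learnable in time $t_2$ with $q$ queries. For constant $d$, the algorithm of [9] learns $\bigwedge_kC=\{c_1\wedge\dots\wedge c_k\mid c_i\in C\}$ with $O(k^2q\log(kq))$ queries, and its running time contains the factor $(k^2q)^d$.

For every integer $1\le J\le d$ our algorithm asks about $q^J$ queries and runs in time
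$$q^{\,d/J+O(J)}\,(kd)^{O(d)}\,\mathrm{poly}(n,t_2),$$
where $n$ is the length of an instance. Thus $J=2$ halves the leading exponent of $q$, and $J=\lceil\sqrt d\rceil$ reduces it to $O(\sqrt d)$. The result extends to every attribute efficient outer class and to inner classes with polynomial shatter coefficient.

The exponent of $k$ remains linear in $d$, so the gain is for $q$ large compared with $k$ and $d$. The additional queries are unavoidable: a black-box algorithm needs $q^{\Omega(J)}$ queries or time $q^{\Omega(d/J)}$.

### 1.2 Other Known Results

When time is ignored, $O(kq\log k)$ queries suffice for any fixed outer function [4, 10]. Weighted copies of a learner, run on guessed labels, appear in [4, 6]. We use this idea together with multiplicative weights [13].

The closest recent work is by Attias, Hanneke and Ramaswami [3], on agnostic online learning. They discard inconsistent guesses and make $O(T^{d+1})$ consistency tests in $T$ rounds. They also give a version with $O(T^{1+\theta d})$ tests, but its regret bound is nontrivial only when $T^\theta\ge q$. So their cost bound is also at least $q^d$. Hazan and Koren [11] show that an optimization oracle gives a quadratic speedup, and no more, for a finite set of experts. We use no such oracle.

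Our lower bounds hide future instances from the learner, as in [7, 2].

## 2 Preliminaries

The instance space is $X\subseteq\{0,1\}^n$. For a tuple $W$ of instances, $h|_W$ is the tuple of values of $h$ on $W$, and $C|_W=\{c|_W\mid c\in C\}$. The *shatter coefficient* is $\mathcal S(C,m)=\max_{W\in X^m}\big|C|_W\big|$. If $C$ has VC-dimension $d$ then $\mathcal S(C,m)\le2m^d$ [15].

For a sequence $\sigma$ of labeled examples, $C_\sigma$ is the set of concepts in $C$ that are consistent with $\sigma$. We write $\rho\sigma$ for concatenation and $[m]$ for $\{1,\dots,m\}$.

### 2.1 The Learning Model

We use exact learning from equivalence queries [1, 12]. The learner submits a hypothesis. The teacher either confirms that it equals the target or returns any instance on which they differ.

The *inner learner* $\mathcal A_2$ is deterministic and learns $C$ with at most $q$ queries. Its running time and the time to evaluate its hypotheses are at most $t_2$. Its hypotheses lie in a class $H$ whatever answers it receives. It is *proper* if $H=C$.

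Given a sequence $\sigma$, scan it in order and give $\mathcal A_2$ each example that its current hypothesis misclassifies. The last hypothesis is denoted by $h_\sigma$. If $C_\sigma\ne\emptyset$ then at most $q$ examples are misclassified in this scan.

The following is from [8, 9].

**Fact 1.** *If $\mathcal A_2$ is proper then $C_\sigma\neq\emptyset$ can be tested in time $\mathrm{poly}(|\sigma|,n,t_2)$. For $W\in X^m$, the set $C_\sigma|_W$ can be listed with $2m\,\mathcal S(C,m)$ tests.*

**Proof.** Run $\mathcal A_2$ within its time and query bounds, answer it with counterexamples from $\sigma$, and accept if some hypothesis is consistent with $\sigma$. To list the labelings, extend the consistent ones one instance at a time. ∎

The *outer class* $\mathcal F$ is closed under substituting variables for variables, with repetition. It is *attribute efficient*: an algorithm $\mathcal A_1$ learns its members that have $N$ variables, of which at most $k$ are relevant, with at most $\lambda\log N$ queries in time $\mathrm{poly}(N,\lambda)$. We assume that $k$ and $\lambda\ge k\ge2$ are known. The composed class is
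$$\mathcal F_k(C)=\{f(c_1,\dots,c_k)\mid f\in\mathcal F,\ c_i\in C\}.$$

## 3 The Algorithm

The idea is the following. Counterexamples are collected in short *windows*. Before each window we choose a small pool of functions and run $\mathcal A_1$ on it. If every $c_i$ agrees on the window with some function in the pool, then $\mathcal A_1$ succeeds.

To choose the pool, we arrange the windows in $J$ levels of nested blocks, each with about $q$ children. A block looks at one random window from each child and keeps weighted partial labelings of these windows. A labeling is extended only while it holds more than a $1/K$ fraction of the weight. If we draw a complete labeling, we use the hypothesis of $\mathcal A_2$ for it. If we draw an incomplete one, we commit to it and recurse.

A given sequence of $J$ commitments has probability at most $K^{-J}$. The commitments involve only about $Jq$ windows, so there are only about $q^d$ such sequences, and $K\approx q^{d/J}$ suffices. It is essential that so few windows are involved. All $q^J$ windows together may have $q^{dJ}$ labelings, and the $J$th root of this number is $q^d$ again.

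Subsection 3.1 gives the recursion and Subsection 3.2 turns it into an exact learner.

### 3.1 Compete with Every Concept

Consider a game of $T=R^J$ rounds. In round $t$ the player plays a function $h_t:X\to\{0,1\}$. It then sees a *task*, which consists of a window $W_t\in X^w$ and a gain function $g_t:\{0,1\}^w\to[0,1]$. We write $g_t(h)$ for $g_t(h|_{W_t})$.

The set $[T]$ is a block of height $J$. A block $B$ of height $j\ge1$ is divided into $R$ equal consecutive blocks $B_1,\dots,B_R$ of height $j-1$. For every block $B$ the player draws one round of $B$, called its *probe*, and $s$ further rounds of $B$, called its *sample*. All draws are uniform and independent. Let $g_B$ and $\hat g_B$ be the averages of $g_t$ over $B$ and over its sample. For $C_\rho\ne\emptyset$ put
$$V_B(\rho)=\max_{c\in C_\rho}g_B(c),\qquad \hat V_B(\rho)=\max_{c\in C_\rho}\hat g_B(c).$$

The player runs **Play**$([T],\emptyset)$ of Figure 1, with $\eta=1/(2J)$ and $\beta=1/(Rw)$. In a call **Play**$(B,\rho)$, the instances $z_1,z_2,\dots$ are the concatenated windows of the probes of $B_1,B_2,\dots$. The first $(i-1)w$ of them are known when $B_i$ begins.

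Each member $\sigma$ of the list $\mathcal L$ labels a prefix of $z_1,z_2,\dots$. In iteration $i$ it has a kind and a score $v_i(\sigma)$:

- It is *dead* if $C_{\rho\sigma}=\emptyset$. Then $v_i(\sigma)=0$.
- It is *full* if it is not dead and has length $(i-1)w$. Then $v_i(\sigma)=g_{B_i}(h_\sigma)$.
- It is *partial* otherwise. Then $v_i(\sigma)=\hat V_{B_i}(\rho\sigma)$.

```
Algorithm Play(B, ρ).

 1. If B is a single round then play 0 and return.   (The round is lost.)
 2. L ← {the empty sequence}, with weight 1.
 3. For i = 1 to R do
 4.    Z ← the total weight of L.
 5.    While some partial σ in L has weight more than Z/K do
 6.       replace σ by its two extensions to the next instance z;
          the one that agrees with h_σ(z) gets a 1−β fraction
          of the weight of σ, and the other gets a β fraction.
 7.    Draw σ from L with probability weight(σ)/Z.
 8.    If σ is dead then play 0 throughout B_i.
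 9.    If σ is full then play h_σ throughout B_i.
10.    If σ is partial then call Play(B_i, ρσ).
11.    Multiply the weight of every σ in L by 1 + η·v_i(σ).
```

**Fig. 1.** An algorithm that competes with every concept

Notice that the list and its weights do not depend on the draws in line 7 of the same call. We now prove

**Lemma 1.** *Let $0<\epsilon<1$ and let $R,s,K\ge2$ be integers with*
$$R\ge\frac{6J^2q(\ln(Rw)+3)}{\epsilon},\qquad s\ge\frac{6J^2\ln\mathcal S(C,Tw)}{\epsilon},\qquad K^J\ge\frac{3\,\mathcal S(C,JRw)}{\epsilon}.\tag{1}$$
*Then for every fixed sequence of tasks,*
$$\frac1T\sum_t\mathbf E\,g_t(h_t)\ \ge\ \frac12\max_{c\in C}\frac1T\sum_tg_t(c)-\epsilon .$$

**Proof.** We first credit every lost round with gain 1, and afterwards show that few rounds are lost.

Let $\kappa=\ln(1+\eta)/\eta$ and $\Delta=\epsilon/(3J)$. Since $1-\eta/2\le\kappa\le1$, we have $\kappa^{2J}\ge1/2$. By convexity,
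$$e^{\kappa\eta v}=(1+\eta)^v\le1+\eta v\qquad(0\le v\le1).\tag{2}$$
Let $G(B,\rho)$ be the expected average credited gain of **Play**$(B,\rho)$. We claim that if $B$ has height $j$ and $C_\rho\ne\emptyset$ then
$$G(B,\rho)\ge\kappa^{2j}V_B(\rho)-2j\Delta.\tag{3}$$
For $j=0$ the left side is 1. Let $j\ge1$ and assume (3) for height $j-1$. Let $P_i$ be the distribution in line 7, and put
$$\bar v=\frac1R\sum_i\sum_\sigma P_i(\sigma)v_i(\sigma).$$

*The player earns nearly its score.* By (2) and the independence of the sample, every $c\in C$ satisfies
$$\mathbf E\exp\big(\eta s(\kappa\hat g_{B_i}(c)-g_{B_i}(c))\big)\le1.$$
There are at most $\mathcal S(C,Tw)$ different such random variables. By Jensen's inequality and (1),
$$\mathbf E\max_{c\in C}\big(\kappa\hat g_{B_i}(c)-g_{B_i}(c)\big)\le\frac{\ln\mathcal S(C,Tw)}{\eta s}\le\Delta .$$

Condition on the first $i-1$ iterations and on the $\sigma$ drawn in iteration $i$. The sample of $B_i$ and the random choices of a recursive call are independent of these. If $\sigma$ is partial, we get $V_{B_i}(\rho\sigma)\ge\kappa\,\mathbf E\,v_i(\sigma)-\Delta$. By induction, the expected average credited gain on $B_i$ is then at least
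$$\kappa^{2j-1}\,\mathbf E\,v_i(\sigma)-(2j-1)\Delta .$$
If $\sigma$ is dead or full, the gain is at least $v_i(\sigma)$ and the same bound holds. Averaging gives
$$G(B,\rho)\ge\kappa^{2j-1}\,\mathbf E\,\bar v-(2j-1)\Delta.\tag{4}$$

*The score is nearly that of the best concept.* Fix $c\in C_\rho$ with $g_B(c)=V_B(\rho)$. At line 7 of iteration $i$, exactly one $\sigma_i\in\mathcal L$ is consistent with $c$, and it is not dead. Each $\sigma_i$ extends the previous one.

Along this branch there are at most $Rw$ splits, and at most $q$ of them give the factor $\beta$. Using (2) and $(1-\beta)^{Rw}\ge e^{-2}$, the final weight of $\sigma_R$ is at least
$$\beta^qe^{-2}\exp\Big(\kappa\eta\sum_iv_i(\sigma_i)\Big).$$
Splitting preserves the total weight, so the final total weight is at most $e^{\eta R\bar v}$. Therefore
$$\bar v\ge\frac\kappa R\sum_iv_i(\sigma_i)-\frac{q\ln(Rw)+2}{\eta R}.\tag{5}$$

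Let $h^{(i)}$ be the hypothesis of $\mathcal A_2$ after it scans $z_1,\dots,z_{(i-1)w}$ labeled by $c$. Let $\delta_i$ be the fraction of rounds $t\in B_i$ with $h^{(i)}|_{W_t}\ne c|_{W_t}$. If the probe of $B_i$ is such a round, then $\mathcal A_2$ errs while scanning its window. Hence $\sum_i\mathbf E\,\delta_i\le q$.

Condition again on the first $i-1$ iterations. If $\sigma_i$ is full then $v_i(\sigma_i)\ge g_{B_i}(c)-\delta_i$. If it is partial then $v_i(\sigma_i)\ge\hat g_{B_i}(c)$, which has expectation $g_{B_i}(c)$. So by (5) and (1),
$$\mathbf E\,\bar v\ge\kappa V_B(\rho)-\frac qR-\frac{q\ln(Rw)+2}{\eta R}\ge\kappa V_B(\rho)-\Delta.$$
Together with (4), this proves (3).

*Few rounds are lost.* Fix all probes and samples, and fix a round $t$. This round is lost exactly when the $J$ nested draws leading to it are all partial. A particular sequence of $J$ partial draws has probability at most $K^{-J}$, by line 5.

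Every such sequence is consistent with some $c\in C$. Moreover, the values of $c$ on at most $JRw$ instances determine the sequence. These instances are the windows of the probes of the children of the $J$ blocks above $t$. Indeed, the top list is fixed and has only one member consistent with $c$. This member fixes the next list, and so on.

Thus round $t$ is lost with probability at most $\mathcal S(C,JRw)/K^J\le\epsilon/3$. Removing the credit from (3), with $j=J$, proves the lemma. ∎

**Fact 2.** *If $\mathcal A_2$ is proper then the game takes $K\,\mathcal S(C,sw)\,\mathrm{poly}(T,s,w,n,t_2,\log K)$ steps and evaluations of gain functions.*

**Proof.** There are at most $2T$ iterations in all calls together. In one iteration, fewer than $K$ sequences of any given length are split, since their weights sum to at most $Z$. So a list never has more than $1+KR^2w$ members. Their kinds and scores are computed by Fact 1. The weights are rationals of polynomial length. ∎

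### 3.2 The Main Algorithm

The outer learner does not tell us which inner functions are useful. We therefore reward the player for every labeling that the current pool has missed. The pool is a large sample from the player's own distribution, so the player earns little. By Lemma 1, every concept then earns little, which means that the pool rarely misses it.

```
Algorithm Compose(A_1, A_2).

1. For t = 1 to T do
2.    Run N fresh independent copies of Play([T], ∅) on tasks 1,...,t−1.
      Let h^1,...,h^N be the functions they play in round t.
3.    Run A_1 on N variables. When it asks or outputs φ, ask
      EQ(φ(h^1,...,h^N)). On "YES", halt. On a counterexample x,
      give it (h^1(x),...,h^N(x)).
4.    Stop A_1 after w counterexamples, after a counterexample to its
      output, or when it gets stuck or exceeds its time bound.
5.    W_t ← the counterexamples of this stage, padded to length w.
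6.    g_t ← the indicator of those labelings of W_t that are given
      by a concept in C and by none of h^1,...,h^N.
7. Goto 1.
```

**Fig. 2.** An algorithm that learns $\mathcal F_k(C)$

**Theorem 1.** *Let $C$ be properly learnable in time $t_2$ with $q$ queries, and suppose $\mathcal S(C,m)\le\gamma m^d$ for positive integers $\gamma,d$. Let $\mathcal F$ be attribute efficient with parameter $\lambda$, and put $\Lambda=\log(\lambda dq\gamma n)$. For every integer $1\le J\le d$, a randomized algorithm exactly learns $\mathcal F_k(C)$ with an expected number of*
$$\lambda d\Lambda\cdot O(J^2kq\Lambda)^J$$
*equivalence queries, in expected time*
$$q^{\,d/J+O(J)}\,(\lambda d)^{O(d)}\,\mathrm{poly}(\gamma,n,t_2).$$

**Proof.** We use the algorithm in Figure 2. Let $\epsilon=1/(4k)$ and $w=\lceil A\lambda d\Lambda\rceil$, where $A$ is a large absolute constant. Choose $R$, then $s$ and $K$, as small as (1) allows with $\gamma m^d$ in place of $\mathcal S(C,m)$. Let
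$$N=4k\,(nw+\gamma w^d+\lceil\ln T\rceil+1).$$
We have $R=O(J^2kq\log(Jkqw))$, and hence $\log N=O(d(\Lambda+\log A))$. So $w>\lambda\log N$ when $A$ is large enough.

Let the target be $f(c_1,\dots,c_k)$, and suppose that stage $t$ ends without "YES". We claim that $g_t(c_i)=1$ for some $i$.

Otherwise each $c_i$ agrees on $W_t$ with some $h^{r_i}$. Then every example given to $\mathcal A_1$ is a true counterexample for the function $f(x_{r_1},\dots,x_{r_k})\in\mathcal F$. In such a run, $\mathcal A_1$ asks fewer than $w$ queries, does not get stuck and respects its time bound. Its output equals this function, so the composed output agrees with the target on $W_t$. This excludes every case of line 4 and proves the claim.

Let $\mu_t$ be the distribution of the function played in round $t$ by a fresh run on tasks $1,\dots,t-1$. If all $T$ stages fail, then some $c_i$ has average gain at least $1/k$. Lemma 1 holds for every sequence of tasks, and in particular for the one that occurred. It gives
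$$\frac1T\sum_t\mathbf E_{h\sim\mu_t}\,g_t(h)\ge\frac1{2k}-\epsilon=\frac1{4k}.\tag{6}$$

On the other hand, given the earlier stages, $h^1,\dots,h^N$ are independent draws from $\mu_t$. Call stage $t$ *good* if for every $W\in X^w$ and every $Y\subseteq C|_W$ with $\mu_t(h|_W\in Y)\ge1/(4k)$, some $h^r|_W$ lies in $Y$. By the union bound, a stage fails to be good with probability at most
$$2^{nw}\,2^{\gamma w^d}e^{-N/(4k)}\le\frac1{eT}.$$
In a good stage, $\mathbf E_{h\sim\mu_t}\,g_t(h)<1/(4k)$, however the teacher chooses the window. If all stages are good, this contradicts (6). Hence each pass through lines 1–6 succeeds with probability at least $1-1/e$. A pass asks at most $wT=wR^J$ queries.

A pass runs the game $TN$ times and $\mathcal A_1$ at most $T$ times. A gain is evaluated with one consistency test and $N$ comparisons. With $E=(\lambda d\Lambda)^{O(d)}$ we have
$$T\le q^JE,\qquad K\le\gamma q^{d/J}E,\qquad s,\ w,\ N,\ \mathcal S(C,sw)\le\gamma nE.$$
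Finally, $\Lambda^m\le m!\,e^\Lambda$ gives $\Lambda^{O(d)}\le d^{O(d)}\mathrm{poly}(\lambda,q,\gamma,n)$. The time bound now follows from Fact 2. ∎

Properness was used only in Fact 1. So the theorem also holds for an improper learner together with any efficient consistency test for $C$.

## 4 Lower Bounds

A *black-box* algorithm knows $n$, $d$ and $q$. It accesses the inner learner only through calls $(\sigma,x)\mapsto h_\sigma(x)$, with $\sigma$ arbitrary. The cost of a call is the number of instances in it. Its hypotheses are arbitrary deterministic programs, which may also make calls.

The algorithm has *cost* $L$ if its own calls cost at most $L$ in total, and each evaluation of one of its hypotheses costs at most $L$. All other computation is free. Our algorithm and that of [9] are black-box.

**Theorem 2.** *There are constants $\alpha,A>0$ such that the following holds for $d\ge640$, $q\ge d^A$ and $n\ge d\log q$. Suppose a black-box algorithm with $Q$ queries and cost $L$ learns $\bigwedge_2C$ with probability at least $1/2$, for every proper inner learner with $q$ queries and VC-dimension at most $d$.*

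1. *For every integer $1\le J\le\sqrt d/20$, either $Q\ge q^{\alpha J}$ or $L\ge q^{\alpha d/J}$. In particular, $Q+L\ge q^{\Omega(\sqrt d)}$.*
2. *If it also works for improper learners whose class $H$ has VC-dimension at most $d$, then $Q+L\ge q^{\alpha d}$.*
3. *If it is deterministic, then $Q+L\ge q^{\alpha d}$.*

In the construction the target is a random string. Each of its two factors is this string with a few zeros changed to ones, at places determined by secret keys. The inner learner reveals a block of the string only after it sees many negative examples that fit the key of that block. The labels of the target say nothing about the keys.

### 4.1 The Hard Class

Put
$$p=\lfloor q^{1/4}\rfloor,\qquad a=\lfloor d/(80J)\rfloor,\qquad P=p^a,\qquad u=\lceil7Jp\ln P\rceil .$$
For part 1 let $b=p$. For parts 2 and 3 let $J=1$ and $b=p^{\lfloor a/4\rfloor}$. In this section $T=b^J$. In all cases $a\ge8$ and $T\le P^{1/4}$. Taking $A$ large makes $p$ exceed any fixed power of $d$.

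The set $[T]$ is the block of level 0. Each block of level $j<J$ is divided into $b$ equal consecutive blocks of level $j+1$. Let $B_j(t)$ be the block of level $j$ that contains $t$. Choose the following uniformly and independently:

- a bit $y_t$ and a tag $r_t\in[P]$ for each $t\in[T]$;
- a key $\mathrm{key}(B)\in[P]$ for each block $B$ of level less than $J$;
- a coloring $\chi:[T]\times[P]^J\to[p]$.

Identify $[T]\times[P]$ with a subset of $X=\{0,1\}^n$. The instances $x_t=(t,r_t)$ are called *genuine*.

A concept has a *type* $i\in\{1,2\}$, an *end* $\tau\in[T]$, a vector $\pi=(\pi_0,\dots,\pi_{J-1})\in[P]^J$ and a bit $\xi$. We count concepts by these parameters. For $t<\tau$, let $j(t)$ be the largest $j$ with $B_j(t)=B_j(\tau)$. Put
$$\pi^t=\big(\pi_0,\dots,\pi_{j(t)},\ \mathrm{key}(B_{j(t)+1}(t)),\dots,\mathrm{key}(B_{J-1}(t))\big),$$
and let $I(t,\pi)$ be the indicator of $\chi(t,\pi^t)=i$. The concept takes the value
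$$y_t\vee I(t,\pi)\ \text{ on }x_t\text{ for }t<\tau,\qquad \xi\ \text{ on }x_\tau,\qquad 1\ \text{ elsewhere.}$$
Let $H^*$ be the class of all these concepts. Three properties follow from the definition.

(a) For $t<\tau$, the *truncation* of $c$ at $t$ is the concept with type $i$, end $t$, vector $\pi^t$ and bit $c(x_t)$. It agrees with $c$ on $x_1,\dots,x_t$. The truncation at $\tau$ is $c$ itself.

(b) The concepts with end at most $t$ depend only on $\chi$, on $r_1,\dots,r_t$, on $y_1,\dots,y_{t-1}$, and on the keys of blocks that end before $t$.

(c) Let $c_1,c_2$ have types 1 and 2, end $T$, bit $y_T$ and a common vector. Then $(c_1\wedge c_2)(x_t)=y_t$ for every $t$.

Fix the keys, $i$ and $\tau$. Then $I(t,\pi)$ depends only on the pair $(t,\pi_{\le j(t)})$. Different pairs give independent indicators, each of mean $1/p$.

**Fact 3.** *With probability at least $1-1/P$, the VC-dimension of $H^*$ is less than $d$.*

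**Proof.** Let $D=8aJ$ and $m=10D\le d$. Fix $i$, $\tau$ and a set $Y\subseteq[T]$ of size $m$. A *hit* of $\pi$ is a pair $(t,\pi_{\le j(t)})$ with $t\in Y$, $t<\tau$ and $I(t,\pi)=1$.

Any $m$ given vectors have at least $Dm$ distinct hits with probability at most
$$(m^2/p)^{Dm}\le p^{-Dm/2}=P^{-4Jm}.$$
There are at most $P^{3Jm}$ choices of $i$, $\tau$, $Y$ and the vectors. So with probability at least $1-1/P$ this never happens. We assume that it does not.

Choose vectors one at a time, as long as some vector has $D$ hits that belong to no earlier one. Fewer than $m$ vectors are chosen. For any $\pi$, let $v$ be its longest prefix that is shared with a chosen vector, possibly empty. There are at most $mJ$ possibilities for $v$, and $v$ determines $I(t,\pi)$ whenever $j(t)<|v|$. The other hits of $\pi$ are new, so there are fewer than $D$ of them. Hence the concepts with type $i$ and end $\tau$ give at most $2mJ(em/D)^D$ labelings of $\{x_t\mid t\in Y\}$.

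These labelings depend on $\tau$ only through its order relative to each $t\in Y$ and through the values $j(t)$. As $\tau$ grows, these data change at most $m(J+1)$ times. The total number of labelings is therefore at most
$$12m^2J^2(10e)^D\le m^4\,2^{0.48m}<2^m .$$
All concepts agree on the instances that are not genuine. So no set of size $m$ is shattered. ∎

**Fact 4.** *With probability at least $1-1/P$ the following holds for all $i$, $\tau$ and $j<J$. If the values $I(t,\pi)$ are prescribed at $u$ times $t<\tau$ in $B_j(\tau)$, then the vectors $\pi$ that satisfy the prescription have fewer than $u$ distinct prefixes $\pi_{\le j}$.*

**Proof.** Any $u$ vectors with distinct prefixes give $u^2$ independent indicators. They all take the prescribed values with probability at most $(1-1/p)^{u^2}\le P^{-7Ju}$. The number of choices is at most $2TJ(2T)^uP^{Ju}\le P^{6Ju}$. ∎

The next fact lets the inner learner be proper. Put $M=(J+1)u$.

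**Fact 5.** *Assume the conclusion of Fact 4. For every nonempty $V\subseteq H^*$, some truncation $h$ of a member of $V$ agrees at each instance with at least $|V|/(4M)$ members of $V$.*

**Proof.** Let $\tau$ be a median of the ends in $V$. For some type $i$, the set $V'$ of members with type $i$ and end at least $\tau$ has size at least $|V|/4$. Let $E$ be the set of labeled examples on $x_1,\dots,x_\tau$ that are each satisfied by more than a $1-1/M$ fraction of $V'$.

We construct $E_0\subseteq E$ such that a concept with type $i$ and end $\tau$ that satisfies $E_0$ also satisfies $E$. Keep the example at $x_\tau$, if there is one. Examples with $t<\tau$ and $y_t=1$ are always satisfied. Each remaining example prescribes a value $I(t,\pi)$, and we group these examples by $j(t)$.

If every group has fewer than $u$ examples, keep them all. Otherwise let $j$ be the largest index of a group with at least $u$ examples. Keep $u$ examples from this group, and keep all groups with larger index. By Fact 4, fewer than $u$ prefixes $\pi_{\le j}$ remain possible. Such a prefix determines the values in all groups with index at most $j$. For each remaining prefix that violates an example there, keep one violated example. In both cases $|E_0|\le M$.

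By the union bound, some member of $V'$ satisfies $E_0$. Its truncation $h$ at $\tau$ satisfies $E$. So at each $x_t$ with $t\le\tau$, it agrees with at least $|V'|/M$ members. At every other instance it agrees with all members whose end is at most $\tau$. ∎

### 4.2 The Inner Learner

The learner is specified by a class $H\subseteq H^*$ that is closed under truncation and contains the constant 1, and by numbers $\mathrm{end}(B,\nu)$ for blocks $B$ and $\nu\in[P]$. It keeps a horizon $\ell$, initially 1.

Let $V$ be the set of concepts in $H$ with end at most $\ell$ that are consistent with all counterexamples so far. The learner asks the first $h$ that satisfies Fact 5 for $V$, in a fixed order of the parameters. If there is none, it asks the constant 1.

A counterexample $x_t$ with $t>\ell$ is called *advancing*. It is necessarily negative. On receiving it, the learner sets $\ell\leftarrow t$. Then it does the following for every block $B=B_j(t)$, $j<J$, that contains exactly $u$ earlier advancing counterexamples.

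1. It forms the *key list* of $B$. This is the set of values $\pi_j$ of the concepts in $H^*$ with end $t$ that are negative on those $u$ instances.
2. If the list has fewer than $2u$ members, it sets $\ell\leftarrow\max(\ell,\mathrm{end}(B,\nu))$ for every $\nu$ in the list.

We use three versions, one for each part of Theorem 2.

- **Version 1.** Here $C=H=H^*$. We let $\mathrm{end}(B,\nu)=\max B$ if $\nu=\mathrm{key}(B)$, and 0 otherwise.
- **Version 2.** The learner is the same, with $J=1$. The class $C$ consists only of the two concepts in (c) with vector $\mathrm{key}([T])$.
- **Version 3.** Here $J=1$, and each $\nu\in[P]$ has a deadline $\tau_\nu\in[T]$. The class $C=H$ consists of the concepts whose end is at most the deadline of their vector. We let $\mathrm{end}([T],\nu)=\tau_\nu$.

**Fact 6.** *Assume the conclusion of Fact 4. In each version the learner learns $C$ with at most $q$ queries.*

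**Proof.** By Fact 4, applied to both types, every key list has fewer than $2u$ members. The set $V$ always contains the target or its truncation at $\ell$. By Fact 5, a counterexample that is not advancing removes at least a $1/(4M)$ fraction of $V$. So there are at most $4M\ln(4TP^J)$ such counterexamples in a row.

Consider version 1, and let the target have end $\tau$. The set $[\tau-1]$ is a union of at most $J(b-1)$ blocks. Let $B$ be one of them, and suppose that it receives a $(u+1)$st advancing counterexample $x_t$. The truncation of the target at $t$ shows that $\mathrm{key}(B)$ is in the key list, so $\ell$ reaches $\max B$. Hence there are at most $Jb(u+1)$ advancing counterexamples.

In versions 2 and 3, the same argument for the block $[T]$ shows that $\ell$ reaches the end of the target after $u+1$ advancing counterexamples.

In all cases the number of queries is $O(a^3J^5p^3\log^3p)\le p^4\le q$. ∎

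### 4.3 Proof of Theorem 2

It suffices to rule out, in each version, an algorithm with $Q<T/4$ and $L\le P^{1/4}$.

The target is $c_1\wedge c_2$ from (c). The teacher proceeds in steps $t=1,\dots,T$. In step $t$ it waits for a query, if none is pending, and evaluates the hypothesis at $x_t$. If the value differs from $y_t$, it returns $x_t$. Otherwise the query remains pending. After step $T$ it answers in any correct way.

We cut off computations that exceed their cost, and a cut-off evaluation has value 0. Once the algorithm stops, its final hypothesis is used in the remaining steps. If the algorithm succeeds, then fewer than $T/4$ steps produce a disagreement. All calls made during the $T$ steps cost at most $(T+1)L\le2P^{1/2}$.

**Parts 1 and 2.** Consider an ideal experiment in which the calls of step $t$ are answered with two changes. The instances $x_{t'}$ with $t'>t$ are treated as not genuine, and $\mathrm{end}(B,\cdot)$ is treated as 0 for every block $B$ that contains $t$.

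In these calls the horizon never exceeds $t$. So everything up to the evaluation in step $t$ is determined by the coins of the algorithm and by the data listed in (b). It is therefore independent of $y_t$, of the later tags, and of the keys of the blocks that contain $t$. In particular, the number of disagreements is binomial with parameters $T$ and $1/2$. It is less than $T/4$ with probability at most $e^{-T/8}$.

The real and ideal experiments coincide unless, in the ideal one, a call in some step $t$ does one of two things. Either it contains some $x_{t'}$ with $t'>t$, or it forms, for a block $B\ni t$, a key list of size less than $2u$ that includes $\mathrm{key}(B)$. A call forms at most $J$ lists for such blocks. By the independence just shown, the total probability of these events is at most
$$2P^{1/2}\cdot\frac{2uJ+1}{P}\le2P^{-1/4},$$
where we used $2uJ+1\le p^2\le P^{1/4}$.

So, over the construction and its coins, the algorithm succeeds with probability at most $e^{-T/8}+2P^{-1/4}<1/4$. But by Facts 3, 4 and 6, the inner learner satisfies the assumptions of the theorem with probability at least $1-2/P$. The success probability must then be at least $(1-2/P)/2>1/4$, a contradiction.

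**Part 3.** For $J=1$, the events used in Facts 3 and 4 depend only on $\chi$. Fix a coloring for which both hold. We choose the tags, bits and deadlines while simulating the algorithm.

At the start of step $t$, choose $r_t$ so that $(t,r_t)$ has appeared in no call. This is possible because fewer than $P$ instances appear. During the step, treat every $(t',r)$ with $t'>t$ as not genuine. Whenever some $\nu$ without a deadline appears in a key list, set $\tau_\nu=t$.

With these choices the horizon never exceeds $t$. Every deadline that is still unset will be at least $t$, so the concepts of $H$ with end at most $t$ are already determined. Hence no answer is affected by later choices. Finally, choose $y_t$ to differ from the value of the hypothesis at $x_t$.

Each call forms at most one key list. So after $T$ steps at most $4uP^{1/2}<P$ deadlines are set. Set the others to $T$, and use one of their vectors in (c). We have obtained a fixed proper inner learner and a target in $\bigwedge_2C$ for which all $T$ steps produce a disagreement. This is a contradiction. ∎

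## 5 Applications

WINNOW [12] gives $\lambda=O(k)$ for conjunctions. It gives $\lambda=\mathrm{poly}(\omega)$ for halfspaces whose integer weights have total magnitude at most $\omega$. Theorem 1 with $J=\lceil\sqrt d\rceil$ yields

**Corollary 1.** *Let $C$ have VC-dimension $d$ and be properly learnable in time $t_2$ with $q$ queries. Then $\bigwedge_kC$ is exactly learnable in expected time*
$$q^{O(\sqrt d)}(kd)^{O(d)}\,\mathrm{poly}(n,t_2).$$
*The same holds, with $\omega$ in place of $k$, for halfspaces of concepts from $C$ with total integer weight at most $\omega$.*

For example, halfspaces over $\{1,\dots,2^m\}^D$ have VC-dimension at most $D+1$ and are properly learnable in time $\mathrm{poly}(D,m)$ [14]. So polytopes with $k$ facets over this grid are exactly learnable in expected time $(kD)^{O(D)}m^{O(\sqrt D)}$. In the bounds of [8, 9], the exponent of the precision $m$ is at least $D$.

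For classes of logarithmic VC-dimension, the bound of [9] is $n^{O(\log n)}$ even for two concepts. We get

**Corollary 2.** *Let $C$ be a class over $\{0,1\}^n$ of VC-dimension $O(\log n)$ that is properly learnable in polynomial time. For $k\le2^{\sqrt{\log n}}$, the class $\bigwedge_kC$ is exactly learnable in expected time $n^{O(\sqrt{\log n})}$. Every black-box algorithm for this task needs time $n^{\Omega(\sqrt{\log n})}$, already for $k=2$.*

**Proof.** The upper bound is Corollary 1. For the lower bound, use part 1 of Theorem 2 with $q=n$ and $d=\lfloor\log n\rfloor$. Here time includes the evaluation of hypotheses, and Markov's inequality converts expected time to a worst-case bound. ∎

The lower bounds concern black-box algorithms only. They leave open whether a particular class, such as halfspaces, allows an exponent of $q$ that is independent of $d$.
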